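# The Variety Loss on Finely Sampled Trajectories Learns a Volatility-Weighted Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative trajectory predictors are often trained with the variety, or Minimum over N (MoN), loss. Thiede and Brahma argued that this loss learns the square root of the true density, and proposed to undo the root by a power transformation. We determine what it learns when the trajectory is continuous in time, or has $T\gg\log N$ time steps. For a broad class of mixtures of Gaussian processes, the optimal models converge to the ground truth reweighted by the noise level of each path. At a constant noise level the loss is therefore consistent, and no root appears. The result holds for all models whose relative excess loss is $o(1/\log N)$, and this tolerance is sharp. Two examples then limit any improvement of the square root law. No function of the true density describes the optimum before $N$ is exponential in $T$, and no procedure recovers the true per-time-step marginals from the learned ones.

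## 1. Introduction

A planner that shares the road with other agents needs the probabilities of their possible futures. Many predictors are trained by drawing $N$ trajectories and penalizing only the one closest to the observation. It therefore matters which distribution this loss favours.

Thiede and Brahma [1] answered that, for large $N$, it is the normalized square root of the ground truth probability density function (PDF). Their derivation is one-dimensional. For trajectories, they compensate by raising the learned marginal at each time step to a power.

There is an obvious way to try to improve this result. Quantization theory gives the exponent $n/(n+1)$ in $\mathbb R^n$, so one could change the exponent, or allow a general function of the density. We show that this fails for finely sampled trajectories, where a different law holds.

Section 3 states that law. Section 4 shows how accurately the loss must be minimized for it to apply. Section 5 constructs the two examples. The main proof is in the supplementary material.

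## 2. Related work

The MoN loss comes from [2] and was brought to trajectory prediction in [3]. It is the error of a random quantizer. In fixed dimension $n$, its leading term as $N\to\infty$ is minimized by the density proportional to $p^{n/(n+1)}$ [4, 5, 6].

Pronzato and Zhigljavsky [7] study the finite-$N$ problem for spherically symmetric targets. The convexity and the first-order condition used below appear in their work. Song and Lee [8] treat nearest-of-$N$ training as random coding and compute the shrinkage of an isotropic Gaussian model.

For stochastic processes, much is known about the *value* of the quantization error [9, 10, 11, 12]. In particular, Dereich [11] showed that integrated volatility governs it for diffusions. Such results cannot identify the optimal distribution, as Section 4 explains. We know of no earlier determination of its limit in infinite dimension, even for Brownian motion.

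Our proof borrows two ideas. The first is reverse water-filling [13], with the principle that the errors of a good code resemble the optimal test channel [14]. The second is that a particle system invariant under independent random displacements has an exponential intensity [15, 16, 17]. The new step is to obtain this invariance from optimality of the MoN loss.

## 3. The Minimum over N loss on path space

Trajectories lie in a separable Hilbert space $H$ with norm $|\cdot|$, such as $L^2([0,1];\mathbb R^2)$. Fix $b>1$ and an injective covariance operator $\Sigma$ whose $j$-th eigenvalue is of order $j^{-b}$. Brownian motion has $b=2$.

**Definition 1 (Target).** Let $\omega$ be a latent variable with an arbitrary distribution. Given $\omega$, the trajectory $Y$ is Gaussian with mean $\mu_\omega$ and covariance $\Sigma_\omega$, both measurable in $\omega$. We assume:

- **(A1)** $K^{-1}\Sigma\le\Sigma_\omega\le K\Sigma$ and $|\Sigma^{-1/2}\mu_\omega|\le K$ for a constant $K$.
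- **(A2)** The eigenvalues of $\Sigma_\omega$ satisfy $j^b\lambda_j(\omega)\to\sigma(\omega)^2$. We call $\sigma>0$ the *noise level*.
- **(A3)** For each $\eta>0$ there are countably many $\omega_l$ such that every $\omega$ satisfies $(1+\eta)^{-1}\Sigma_{\omega_l}\le\Sigma_\omega\le(1+\eta)\Sigma_{\omega_l}$ for some $l$.

The law $P$ of $Y$ is the ground truth.

**Definition 2 (MoN loss).** Let $J_N$ be orthogonal projections with
$$\|(I-J_N)\Sigma^{1/2}\|=o\big((\log N)^{-b/2}\big),\tag{1}$$
and put $Y_N=J_NY$. The projections describe the time discretization, and $J_N=I$ is allowed. The loss of a model, that is, of a probability measure $Q$ on $H$, is
$$L_N(Q)=\mathbb E\min_{i\le N}|Y_N-X_i|,$$
where the $X_i$ are i.i.d. with law $Q$ and independent of $(\omega,Y)$. We write $L_N^*=\inf_QL_N(Q)$.

**Theorem 1.** *The infimum $L_N^*$ is attained. If*
$$L_N(Q_N)\le\big(1+o(1/\log N)\big)L_N^*,$$
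*then $Q_N$ converges weakly to the law $P^\sigma$ defined by*
$$\int f\,dP^\sigma=\frac{\mathbb E[\sigma f(Y)]}{\mathbb E\sigma}.\tag{2}$$
*Moreover, $P^\sigma=P$ if and only if $\sigma$ is almost surely constant.*

The intuition is as follows. A sample lowers the loss only when it is the closest one, and it then lowers it by its lead over the second closest. At the optimum, all points in the support of the model are equally useful. The model is therefore the law of the winning sample, weighted by its lead. The winner is close to $Y$, and we prove that its lead is asymptotically exponential with mean proportional to $\sigma$.

For a standard motion model the weight is explicit.

**Corollary 1.** *Let $Y_t=\mu_t+\int_0^tA_s\,dW_s$ for $t\in[0,1]$, where $W$ is a Brownian motion in $\mathbb R^q$ and the random pair $(\mu,A)$ is independent of $W$. Suppose that $\mu_0=0$, that $\int_0^1|\dot\mu_t|^2dt\le K$, and that $A$ is continuous with singular values in $[1/K,K]$. Let $J_N$ be the identity, or the averaging over $T_N$ equal time windows with $T_N/\log N\to\infty$. Then Theorem 1 holds with*
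$$\sigma=\frac1\pi\int_0^1\operatorname{tr}\sqrt{A_tA_t^\top}\,dt.\tag{3}$$

If $A$ is deterministic, the loss learns the truth, however multimodal the intended path $\mu$ is. Squaring a marginal then introduces an error. For Brownian motion it halves the correct variance.

## 4. MoN as a metric

Theorem 1 asks for a score very close to the best one. This requirement cannot be relaxed.

**Proposition 1.** *Let $J_N=I$. There is a constant $C$ with the following property. For every $\varepsilon\in(0,1/4)$ and every law $Q^\circ$ with a finite first moment, there are models that converge to $(1-\varepsilon)P^\sigma+\varepsilon Q^\circ$ and have loss at most $(1+C\varepsilon/\log N)L_N^*$ for large $N$.*

A model can thus spend a fixed share of its mass on arbitrary trajectories at a vanishing relative cost. This is why first-order asymptotics of the loss do not imply Theorem 1.

## 5. Recovering the ground truth

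In Corollary 1, $\sigma$ can be read from the quadratic variation of the path, and reweighting $P^\sigma$ by $1/\sigma$ recovers $P$. We now show that corrections of the kind used in [1] cannot do this.

### 5.1 Transformations of the joint PDF

**Proposition 2.** *For every $\varepsilon>0$ there are a planar target with two Gaussian modes, a half-space $\mathcal H$ and constants $c,N_0>0$ such that the following holds. Let $p_T$ be the PDF on $\mathbb R^{2T}$ of the target averaged over $T$ equal windows.*

1. *Every PDF of the form $F\circ p_T$ gives $\mathcal H$ probability $1/2$.*
2. *If $N_0\le N\le e^{cT}$, every minimizer of the MoN loss for $p_T$ gives $\mathcal H$ probability less than $\varepsilon$.*

The function $F$ may depend on $N$, on $T$ and on the target. All powers are included.

*Proof.* For large $a$ and $w$, put
$$A=\begin{pmatrix}0&a\\1/a&0\end{pmatrix},\qquad Y^+_t=tw\begin{pmatrix}a\\-1\end{pmatrix}+W_t,\qquad Y^-_t=AY_t^+.$$
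Let $Y$ be $Y^+$ or $Y^-$ with equal probability. Define $\varphi(y)=\int_0^1(y^{(1)}_t/a-y^{(2)}_t)\,dt$ and $\mathcal H=\{\varphi>0\}$. Window averaging preserves $\varphi$ and commutes with $A$.

We have $A^2=I$ and $|\det A|=1$. Applying $A$ at every time step therefore preserves Lebesgue measure and $p_T$. It reverses the sign of $\varphi$, which proves the first claim.

By Corollary 1, the weight of $Y^+$ in $P^\sigma$ is $2/(2+a+1/a)$. The variable $\varphi(Y^-)$ is Gaussian with mean $-w$ and variance at most $2/3$. Hence $P^\sigma(\varphi\ge0)<\varepsilon$ for large $a$ and $w$.

Projecting a model onto the step functions does not increase its loss, so a minimizer on $\mathbb R^{2T}$ is also one on $H$. If the second claim failed for all $c$ and $N_0$, it would fail along a sequence with $N\to\infty$ and $T/\log N\to\infty$. This contradicts weak convergence to $P^\sigma$. ∎

### 5.2 Transformations of the marginals

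**Proposition 3.** *Let $J_N=I$, and fix $t\in[0,1]$ and $\varepsilon>0$. Consider any rule that receives all one-time marginals of $P^\sigma$ and returns an estimate of the law of $Y_t$. For some finite mixture of Gaussian processes, its total variation error exceeds $1-\varepsilon$.*

*Proof.* Let $Z^\beta$ be the centred Ornstein–Uhlenbeck process with covariance $e^{-\beta|s-s'|}$. Its squared Cameron–Martin norm is $f(0)^2+(2\beta)^{-1}\int_0^1(\dot f+\beta f)^2$, which is equivalent to the squared $H^1$ norm. Its eigenvalues are asymptotic to $2\beta/(\pi j)^2$. Finite mixtures of constant shifts of these processes therefore satisfy (A1)–(A3), with $\sigma=\sqrt{2\beta}/\pi$.

Take $n$ lanes of width $w$. With probability $p_i>0$, let $Y=iw+Z^{\beta_i}$, where $\beta_i=p_i^{-2}$. By (2), every one-time marginal of $P^\sigma$ is $\frac1n\sum_i\mathcal N(iw,1)$, whatever the $p_i$ are.

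The rule therefore returns the same estimate for all these targets. That estimate gives mass at most $1/n$ to some interval $(iw-w/2,\,iw+w/2)$. Choose $n$ and $w$ large, and then this $p_i$ close to 1. ∎

Tuning the exponent on ground truth samples, as Algorithm 1 of [1] does, does not remove the problem. For $n=2$ the learned marginal is symmetric, so every pointwise transformation leaves both lanes with mass $1/2$. The true split is arbitrary.

## 6. Conclusion

On finely sampled trajectories, the MoN loss multiplies the probability of each behaviour by its noise level. This bias vanishes at a constant noise level. Otherwise it can be arbitrarily large, and in general it is not a function of the density and cannot be removed using the marginals.

The theorem concerns the population loss and gives no rate in $N$. It does not cover volatility that depends on the path itself, or the regime in which $T$ is comparable to $\log N$.

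## References

[1] L. A. Thiede, P. P. Brahma. Analyzing the variety loss in the context of probabilistic trajectory prediction. ICCV, 2019.

[2] H. Fan, H. Su, L. Guibas. A point set generation network for 3D object reconstruction from a single image. CVPR, 2017.

[3] A. Gupta, J. Johnson, L. Fei-Fei, S. Savarese, A. Alahi. Social GAN. CVPR, 2018.

[4] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inform. Theory 28, 1982.

[5] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.

[6] P. Cohort. Limit theorems for random normalized distortion. Ann. Appl. Probab. 14, 2004.

[7] L. Pronzato, A. Zhigljavsky. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.

[8] Y. H. Song, K. M. Lee. How many candidates does a one-step world model need? arXiv:2611.11887.

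[9] H. Luschgy, G. Pagès. Sharp asymptotics of the functional quantization problem for Gaussian processes. Ann. Probab. 32, 2004.

[10] S. Dereich, F. Fehringer, A. Matoussi, M. Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. J. Theoret. Probab. 16, 2003.

[11] S. Dereich. The coding complexity of diffusion processes under $L^p[0,1]$-norm distortion. Stochastic Process. Appl. 118, 2008.

[12] X. He, F. Yuan. Sharp functional quantization and empirical Wasserstein rates for Itô processes. arXiv:2608.07879.

[13] T. Berger. *Rate Distortion Theory.* Prentice-Hall, 1971.

[14] T. Weissman, E. Ordentlich. The empirical distribution of rate-constrained source codes. IEEE Trans. Inform. Theory 51, 2005.

[15] T. Liggett. Random invariant measures for Markov chains, and independent particle systems. Z. Wahrsch. Verw. Gebiete 45, 1978.

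[16] A. Ruzmaikina, M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. Ann. Probab. 33, 2005.

[17] M. Biskup, O. Louidor. Extreme local extrema of two-dimensional discrete Gaussian free field. Comm. Math. Phys. 345, 2016.

[18] J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. Séminaire Brelot–Choquet–Deny 4, 1959–60.

## 7. Supplementary Material

Besides standard Gaussian and entropy inequalities, we use one cited result.

**Deny's theorem [18].** *Let $\xi$ be a real random variable with a positive density. Every continuous $f\ge0$ satisfying $f(t)=\mathbb Ef(t-\xi)$ for all $t$ is a nonnegative mixture of the functions $e^{\alpha t}$ with $\alpha\in\mathbb R$ and $\mathbb Ee^{-\alpha\xi}=1$.*

### 7.1 Notation

After changing $K$, we may assume that the eigenvalues of $\Sigma$ are exactly $j^{-b}$. Estimates are for large $N$. Constants $c,C>0$ do not depend on $N$ or $\omega$. Put
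$$k=\log N,\qquad \rho=k^{(1-b)/2},\qquad\delta=\rho/k,\qquad\theta=\sigma^2(2k/b)^{-b},\qquad d^2=\frac{2k\theta}{b-1}.$$
Uniformly in $\omega$, we have $\theta\asymp k^{-b}$ and $d\asymp\rho$. Also $\theta/d=a_b\sigma\delta$, where $a_b>0$ depends only on $b$. We will see that the winner lies at distance about $d$ and has mean lead about $\theta/d$.

Let $s_j$ be the eigenvalues of $S=J_N\Sigma_\omega J_N$. Weyl's inequality and (1) give $\sqrt{\lambda_j}-o(k^{-b/2})\le\sqrt{s_j}\le\sqrt{\lambda_j}$. For fixed $\omega$, (A2) and comparison of sums with integrals then give
$$\tfrac12\sum_j\log_+(s_j/\theta)\sim k,\qquad\sum_j\min(s_j,\theta)\sim d^2.\tag{4}$$

For $m\le k$, let $V_m$ be spanned by the top $m$ eigenvectors of $J_N\Sigma J_N$, with orthogonal projection $\Pi_m$. The same inequality shows that
$$S\ge v_m\Pi_m,\qquad v_m=m^{-b}/(2K).\tag{5}$$
We can therefore realize $Y_N$ as $Y'+\sqrt{v_m}\,G$, with $G$ standard Gaussian in $V_m$ and independent of $Y'$.

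By (A1), $|Y|$ has Gaussian tails. The Cameron–Martin formula and Cauchy–Schwarz give, for Borel sets $E$,
$$\mathbb P(Y\in E\mid\omega)\le C\,\mathbb P(Y-\mu_\omega\in E\mid\omega)^{1/2}.\tag{6}$$

### 7.2 The optimality condition

We first show that a minimizer exists. Since $L_N(Q)\ge r\,Q(|x|>r)^N-\mathbb E|Y|$, the mass outside large balls is uniformly small along a minimizing sequence. Identify $H$ with $\ell^2\subset\mathbb R^{\mathbb N}$. Closed balls are compact in the product topology, so in that topology a subsequence converges weakly to a law carried by $H$. The function $(x_1,\dots,x_N)\mapsto\mathbb E\min_i|Y_N-x_i|$ is lower semicontinuous there, so the limit is a minimizer.

From now on, $Q$ is an exact minimizer of $L_N$. Let $D_1\le D_2$ be the two smallest distances from $Y_N$ to its $N$ samples. Put
$$D'=\min_{i<N}|Y_N-X_i|,\qquad g(x)=\mathbb E(D'-|Y_N-x|)_+,\qquad g^*=\mathbb E(D_2-D_1)/N.$$
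In expressions such as $Q(|Y_N-x|\le r)$, the measure acts on $x$ and $(\omega,Y)$ is held fixed.

**Lemma 1.** *We have $g\le g^*$ everywhere, with equality $Q$-almost everywhere. Moreover $g^*\le Ck/N$, and for all $r\ge0$,*
$$\mathbb E\big(D_2-\max(D_1,r)\big)_+\le4k\,\mathbb E(D'-r)_++Ck/N.\tag{7}$$

*Proof.* Let $\ell(x)=\mathbb E\min(D',|Y_N-x|)$. Move a fraction $t$ of the mass of $Q$ to the point $x$ and differentiate the loss at $t=0$. This gives $\ell(x)\ge L_N^*$. Since $\int\ell\,dQ=L_N^*$, equality holds $Q$-almost everywhere.

If $\mathbb ED'=\infty$, then $\ell(x)\to\infty$ as $|x|\to\infty$. In that case $Q$ has bounded support, which is a contradiction. So $g=\mathbb ED'-\ell$ is finite and is maximal $Q$-almost everywhere. By exchangeability, $N\int g\,dQ=\mathbb E(D_2-D_1)$. This proves the first claim and shows that $\mathbb ED'=L_N^*+g^*$.

Let $R$ be the essential supremum of $|x|$ under $Q$. If $R=\infty$, then $g^*=0$ because $g$ vanishes at infinity, and the remaining claims are trivial.

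Suppose $k<R<\infty$. Put $Z=\min_{i<N}|X_i|$ and $p=\mathbb P(Z>R/2)$. Letting $|x|\to R$ through maximizers of $g$ gives
$$g^*\le\mathbb E(Z-R+2|Y|)_+\le\mathbb E(2|Y|-R/2)_++2p\,\mathbb E|Y|.$$
On the other hand,
$$g^*\ge g(0)\ge\mathbb E(Z-2|Y|)_+\ge p\,(R/2-2\mathbb E|Y|)\ge4p\,\mathbb E|Y|.$$
Hence $g^*\le2\mathbb E(2|Y|-k/2)_+\le Ce^{-ck^2}$, which implies both claims.

Finally, suppose $R\le k$, and put $q(s)=Q(|Y_N-x|\le s)$. Then
$$\mathbb P(D_1\le s<D_2\mid Y)=Nq(s)(1-q(s))^{N-1}.$$
This vanishes for $s\ge|Y|+k$. It is at most $4k\,\mathbb P(D'>s\mid Y)$ if $Nq(s)\le4k$, and at most $Ne^{-2k}=1/N$ otherwise. Integration over $s\ge r$ gives (7). Taking $r=0$ and using $L_N^*\le\mathbb E|Y|$ gives $Ng^*\le4k(\mathbb E|Y|+g^*)+Ck/N$. Thus $g^*\le Ck/N$. ∎

### 7.3 The distance to the winner

**Lemma 2.** *Let $\Lambda$ be a covariance operator with eigenvalues $l_j\sim s^2j^{-b}$. Let $d_s$ be $d$ with $\sigma$ replaced by $s$. For each $\eta>0$ there is $\gamma>0$ such that, for large $N$, there are a law $Q'$ and a Borel set $\mathcal A$ with:*

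- *$Q'(|y-x|\le(1+\eta)d_s)\ge N^{\gamma-1}$ for all $y\in\mathcal A$;*
- *$\mathbb P(Z\notin\mathcal A)\le N^{-\gamma}$ for every centred Gaussian $Z$ with covariance at most $\Lambda$.*

*Proof.* Put $k'=(1+\eta)^{-1/b}k$, $\vartheta=s^2(2k'/b)^{-b}$ and $\beta_j=(1-\vartheta/l_j)_+$. As in (4),
$$\mathcal R:=\tfrac12\sum\log_+(l_j/\vartheta)\sim k',\qquad\mathcal D:=\sum\min(l_j,\vartheta)\sim(1+\eta)^{1-1/b}d_s^2.$$
In the eigenbasis of $\Lambda$, let $Q'=\bigotimes\mathcal N(0,\beta_jl_j)$ and $\nu_y=\bigotimes\mathcal N(\beta_jy_j,\beta_j\vartheta)$. Direct calculation gives
$$\mathrm{KL}(\nu_y\|Q')=\mathcal R+\tfrac12\sum\beta_j(y_j^2/l_j-1),$$
$$\int|y-x|^2\,\nu_y(dx)=\mathcal D+\sum(1-\beta_j)^2(y_j^2-l_j).$$
Let $\mathcal A$ be the set where these two sums are at most $\gamma'k$ and $\gamma'\mathcal D$, for a small $\gamma'\in(0,\eta)$.

At $y=Z$, each sum has the form $\sum a_iG_i^2-a$, with independent standard Gaussians $G_i$, $a_i\ge0$ and $\sum a_i\le a$. In the first, $a_i\le1$ and $a=O(k)$. In the second, $a_i\le\vartheta$ and $a\le\mathcal D\asymp k\vartheta$. Bernstein's inequality gives $\mathbb P(Z\notin\mathcal A)\le e^{-ck}$.

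Let $y\in\mathcal A$, and let $B$ be the ball of radius $(1+\eta)d_s$ around $y$. Under $\nu_y$, the distance $|y-x|$ has mean at most $\sqrt{(1+\gamma')\mathcal D}$ and variance at most $\vartheta=o(d_s^2)$. Hence $\nu_y(B)\to1$ uniformly. The entropy inequality gives
$$\log\frac1{Q'(B)}\le\frac{\mathrm{KL}(\nu_y\|Q')+\log2}{\nu_y(B)}\le(1+o(1))(k'+\gamma'k/2).$$
This is at most $(1-\gamma)k$ for small $\gamma'$ and $\gamma$. ∎

**Lemma 3.** *For every $\eta>0$, $\mathbb P(D'>(1+\eta)d)\to0$. There is also a constant $C_0$ with $\mathbb E(D'-C_0\rho)_+\le N^{-c}$. In particular, $L_N^*\le C\rho$.*

*Proof.* Integrate $g(J_Nx)\le Ck/N$ against the law $Q'$ of Lemma 2. Since $|Y_N-J_Nx|\le|Y-x|$, we obtain
$$\mathbb E\big[(D'-(1+\eta)d_s)_+;\,Y\in\mathcal A\big]\le CkN^{-\gamma}.\tag{8}$$

Fix $l$ in (A3), let $\Omega_l$ be the set of $\omega$ matched to it, and take $\Lambda=(1+\eta)\Sigma_{\omega_l}$. On $\Omega_l$ we have $\Sigma_\omega\le\Lambda$ and $d_s\le(1+\eta)d$. By (6), (8) and Markov's inequality,
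$$\mathbb P\big(D'>(1+2\eta)(1+\eta)d,\ \omega\in\Omega_l\big)\to0.$$
The countably many $\Omega_l$ cover all $\omega$, and $\eta$ is arbitrary. This proves the first claim.

For the second, use (8) with $\Lambda=K\Sigma$, together with
$$\mathbb E[D';Y\notin\mathcal A]\le g(0)+\mathbb E[|Y|;Y\notin\mathcal A]\le N^{-c}.\qquad∎$$

### 7.4 Rare large leads are negligible

**Lemma 4.** *The variables $(D_2-D_1)/\delta$ are uniformly integrable.*

*Proof.* Put $r=C_0\rho$ and $\Gamma=(\min(D_2,r)-D_1)_+$. Then
$$D_2-D_1=\Gamma+(D_2-\max(D_1,r))_+.$$
By (7) and Lemma 3, the last term has mean $o(\delta)$. It suffices to prove $\mathbb E\Gamma^2\le C\delta^2$.

Condition on the samples $x_1,\dots,x_N$ and define
$$\Gamma_i(y)=\Big(\min\big(r,\min_{l\ne i}|y-x_l|\big)-|y-x_i|\Big)_+,\qquad F(y)=\sum_i\Gamma_i(y)^2\,\Pi_m(y-x_i).$$
Each $\Gamma_i$ is 2-Lipschitz and vanishes unless $|y-x_i|<r$. At most one of them is nonzero at any point, and their sum at $Y_N$ is $\Gamma$. So $F$ is bounded and Lipschitz. At $Y_N$ we have $|F|\le r\Gamma^2$, and the divergence of $F$ along $V_m$ is almost surely at least $m\Gamma^2-4r\Gamma$.

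Gaussian integration by parts in $G$ gives
$$m\,\mathbb E\Gamma^2\le4r\,\mathbb E\Gamma+rv_m^{-1/2}\,\mathbb E[\Gamma^2|G|].$$
Take $m=\lfloor\varepsilon_0k\rfloor$, with $\varepsilon_0$ so small that
$$2\sqrt m\,rv_m^{-1/2}=2C_0\sqrt{2K}\,(m/k)^{(b-1)/2}\,m\le m/2.$$
Since $\Gamma\le r$, the event $|G|>2\sqrt m$ contributes at most $N^{-c}$. Using $4r\Gamma\le m\Gamma^2/4+16r^2/m$, we get $\frac m4\mathbb E\Gamma^2\le16r^2/m+N^{-c}$. Hence $\mathbb E\Gamma^2\le C\delta^2$. ∎

### 7.5 The errors of nearby samples

Define
$$u=\inf\{s:NQ(|Y_N-x|^2\le s)\ge1\},\qquad\kappa(x)=\frac{|\Pi_m(Y_N-x)|}{\sqrt{m\theta}}.$$

**Lemma 5.** *We have $L_N^*\ge c\rho$. There are deterministic sequences $m\to\infty$, $\varepsilon_N\to0$ and $\eta_N\to0$, with $m=o(k)$ and $\eta_N\sqrt k\to\infty$, such that*
$$\mathbb P(|u/d^2-1|>\eta_N/2)\to0,\tag{9}$$
$$NQ\big(|Y_N-x|^2\le(1+\eta_N)d^2,\ |\kappa(x)-1|>\varepsilon_N\big)\to0\quad\text{in probability}.\tag{10}$$

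*Proof.* We first fix $\omega$ and prove two estimates that hold for any sequence of models. By (6), we may assume $\mu_\omega=0$ while proving them.

Let $\Pi$ project onto the eigenvectors of $S$ with $s_j>\theta$. In the eigenbasis of $S$, put
$$w(y)=\theta\sum_{s_j>\theta}y_j^2/s_j+|(I-\Pi)y|^2.$$
By (4), $w(Y_N)$ has mean $(1+o(1))d^2$ and variance $O(\theta d^2)$. Thus $w(Y_N)/d^2\to1$ in probability.

Let $G'$ be standard Gaussian in the range of $\Pi$. For every $x$ and every Borel set $E$,
$$\mathbb E\Big[e^{(w(Y_N)-|Y_N-x|^2)/2\theta};\ \Pi(Y_N-x)\in E\Big]\le e^{-k+o(k)}\,\mathbb P(\sqrt\theta\,G'\in E),$$
where the $o(k)$ comes from (4) and does not depend on $x$. Indeed, in a coordinate with $s_j>\theta$, the weighted density is $\sqrt{\theta/s_j}$ times that of $\mathcal N(x_j,\theta)$. Every other coordinate contributes $\exp((s_j-\theta)x_j^2/2\theta^2)\le1$.

Integrate against $NQ$ and use $d^2/2\theta=k/(b-1)$. For fixed $a\in\mathbb R$ and $\eta>0$,
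$$\begin{aligned}&\mathbb E\big[NQ\big(|Y_N-x|^2\le(1+a)d^2,\ \Pi(Y_N-x)\in E\big);\ w(Y_N)\ge(1-\eta)d^2\big]\\&\qquad\le e^{(a+\eta)k/(b-1)+o(k)}\,\mathbb P(\sqrt\theta\,G'\in E).\end{aligned}\tag{11}$$
Taking $a=-2\eta$ and $E=H$ gives the first estimate:
$$NQ(|Y_N-x|^2\le(1-2\eta)d^2)\to0\quad\text{in probability}.\tag{12}$$

Next fix a small $\varepsilon>0$ and let $m=\lfloor\varepsilon k\rfloor$. The constants below do not depend on $\varepsilon$. By (5),
$$\|\Pi_m(I-\Pi)\|^2\le\theta/v_m\le C\varepsilon^b.$$
Hence $(1-C\varepsilon^b)m\le\mathbb E|\Pi_mG'|^2\le m$. Let $E$ be the set of $z$ for which $|\Pi_mz|/\sqrt{m\theta}$ differs from 1 by more than $\varepsilon$. Since $b>1$, Gaussian concentration gives $\mathbb P(\sqrt\theta\,G'\in E)\le2e^{-c\varepsilon^3k}$.

Choose $a=\eta=\eta(\varepsilon)\in(0,\varepsilon)$, independently of $\omega$, so small that the right side of (11) tends to zero. If $|Y_N-x|^2\le2d^2$, then
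$$|\Pi_m(I-\Pi)(Y_N-x)|\le C\varepsilon^{(b-1)/2}\sqrt{m\theta}.$$
This gives the second estimate, namely (10) with $\eta(\varepsilon)$ in place of $\eta_N$ and $\varepsilon+C\varepsilon^{(b-1)/2}$ in place of $\varepsilon_N$.

By dominated convergence, both estimates also hold with $\omega$ random. Estimate (12) gives $L_N^*\ge c\rho$, and it gives $u\ge(1-2\eta)d^2$ with probability tending to one. Conversely,
$$\mathbb P(D'^2\ge u\mid\omega,Y)\ge(1-1/N)^{N-1}\ge1/e,$$
so Lemma 3 gives $\mathbb P(u>(1+\eta)d^2)\to0$. Thus $u/d^2\to1$ in probability. Letting $\varepsilon\to0$ sufficiently slowly with $N$ produces the required sequences. ∎

### 7.6 The optimum is insensitive to jitter

Fix the sequences of Lemma 5. Define the *score* of a point $x$ and the *count* of a model $Q'$ by
$$s(x)=\frac{|Y_N-x|^2-u}{2\theta},\qquad n_{Q'}(t)=NQ'(s(x)\le t).$$
Here $u$ always refers to the minimizer $Q$. Put
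$$\Phi_N(z,z')=\tfrac12\big(1-\tfrac zN\big)^N+\tfrac12\big(1-\tfrac{z'}N\big)^N-\big(1-\tfrac{z+z'}{2N}\big)^N\ge0\qquad(0\le z,z'\le N).$$
If $z_N\to z$ and $z'_N\to z'$ in $[0,\infty]$, then
$$\Phi_N(z_N,z'_N)\to\tfrac12(e^{-z/2}-e^{-z'/2})^2.\tag{13}$$

For $a=1,2$, let $h_a$ be uniform on the sphere of radius $ak^{-b/2}$ in $V_m$. Let $Q^{(a)}$ be the law of $X+h_a$, with $X\sim Q$ independent of $h_a$.

**Lemma 6.** *If a sequence of models $Q'$ satisfies $L_N(Q')\le L_N^*+o(\delta)$, then for every $M$,*
$$\int_{-M}^M\Phi_N\big(n_Q(t),n_{Q'}(t)\big)\,dt\to0\quad\text{in probability}.\tag{14}$$
*Both $Q^{(1)}$ and $Q^{(2)}$ satisfy this hypothesis.*

*Proof.* Every model has
$$L_N(Q')=\mathbb E\int_0^\infty\big(1-Q'(|Y_N-x|\le r)\big)^N\,dr.\tag{15}$$
Minimality of $Q$ gives
$$\tfrac12L_N(Q)+\tfrac12L_N(Q')-L_N\big(\tfrac12(Q+Q')\big)\le o(\delta).$$
By (15), the left side is the expected integral of $\Phi_N$ over $r$. Substitute $r^2=u+2\theta t$. On the event $d^2/2\le u\le2d^2$, we have $dr=\theta\,dt/r\ge c\delta\,dt$ for $|t|\le M$. With (9), this proves (14).

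For $z\in V_m$, let $\psi(z)$ be the loss of $Q$ translated by $z$. Then $\psi(z)=\mathbb E\,\phi(Y'+\sqrt{v_m}\,G-z)$, where $\phi(y)=\mathbb E\min_i|y-X_i|$ is 1-Lipschitz. So $\psi$ is smooth, and
$$\Delta\psi(z)=v_m^{-1/2}\,\mathbb E\langle\nabla_{V_m}\phi(Y_N-z),G\rangle\le\sqrt{m/v_m}.$$
Thus $\psi(z)-|z|^2/(2\sqrt{mv_m})$ is superharmonic on $V_m$. Jensen's inequality in (15) and the mean value inequality give
$$L_N(Q^{(a)})\le\mathbb E\psi(h_a)\le L_N^*+\frac{a^2k^{-b}}{2\sqrt{mv_m}}\le L_N^*+C\delta\,(m/k)^{(b-1)/2}.$$
The last term is $o(\delta)$. ∎

**Lemma 7.** *For every $t$, $n_Q(t)\to e^t$ in probability.*

*Proof.* Write $n_0,n_1,n_2$ for the counts of $Q,Q^{(1)},Q^{(2)}$. Every subsequence has a further subsequence along which, almost surely, $|u/d^2-1|\le\eta_N/2$ eventually, the quantity in (10) tends to zero, and the integrals in (14) tend to zero for $a=1,2$ and all integers $M$. Fix such an outcome $(\omega,Y)$.

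By Helly's theorem, any further subsequence has one along which the three counts converge pointwise in $[0,\infty]$. By (13), (14) and Fatou's lemma, the three limits agree almost everywhere. Let $n$ be the limit of $n_0$. The definition of $u$ gives $n(t)\le1$ for $t<0$ and $n(0)\ge1$.

*Step 1: the effect of jitter on scores.* The number $\tau=k^{-b}/2\theta$ does not depend on $N$. Let $U$ be $\sqrt m$ times one coordinate of a uniform unit vector in $\mathbb R^m$. Expanding the square gives, in distribution,
$$s(x+h_a)=s(x)+a^2\tau-a\kappa(x)\sqrt{2\tau}\,U.\tag{16}$$
For fixed $t$, a point $x$ can contribute to $n_a(t)$ only if $|Y_N-x|^2\le u+O(d^2/\sqrt k)$. This bound is eventually below $(1+\eta_N)d^2$. By (10), we may therefore discard all points with $|\kappa(x)-1|>\varepsilon_N$, at a cost of $o(1)$.

For the remaining points, the distribution function of the increment in (16) converges uniformly to that of $\xi_a\sim\mathcal N(a^2\tau,2a^2\tau)$. The points with $s(x)\le M$ thus contribute
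$$\mathbb E_\xi\,n_0\big(\min(M,t-\xi_1)\big)+o\big(1+n_0(M)\big)\tag{17}$$
to $n_1(t)$. The first term is at least $n_0(M)\,\mathbb P(\xi_1\le t-M)$. Choosing $t<0$ at which the limits agree shows that $n(M)<\infty$ for every $M$.

*Step 2: large scores contribute little.* The density $f_U$ of $U$ is proportional to $(1-z^2/m)_+^{(m-3)/2}$. For $m\ge7$ it satisfies $f_U(z)\le e^{-z^2/8}f_U(3z/4)$. Hence
$$\mathbb P(U\ge z)\le\tfrac43e^{-z^2/8}\,\mathbb P(U\ge3z/4)\qquad(z\ge0).$$
By (16), the probability that $s(x+h_a)\le t$ is $\mathbb P(U\ge z_a)$, where
$$z_a=\frac{s(x)-t+a^2\tau}{a\kappa(x)\sqrt{2\tau}}.$$
If $s(x)>M\ge t+5\tau$ and $x$ was not discarded, then $z_2\le3z_1/4$ and $z_1\ge(M-t)/(2\sqrt{2\tau})$. The points with $s(x)>M$ therefore contribute at most $\zeta_M\,n_2(t)+o(1)$ to $n_1(t)$, where $\zeta_M\to0$ as $M\to\infty$.

*Step 3: the limiting equation.* Combining Step 2 with (17) gives, for almost every $t$ and all large $M$,
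$$0\le n(t)-\mathbb E_\xi\,n\big(\min(M,t-\xi_1)\big)\le\zeta_M\,n(t).$$
Hence $n(t)=\mathbb E_\xi\,n(t-\xi_1)$ almost everywhere. The right side is nondecreasing, therefore finite everywhere, and it is continuous by dominated convergence. Since $n$ is monotone, equality holds everywhere.

The equation $\mathbb Ee^{-\alpha\xi_1}=e^{\tau(\alpha^2-\alpha)}=1$ has roots $0$ and $1$. By continuity $n(0)=1$, so Deny's theorem gives
$$n(t)=B+(1-B)e^t\qquad\text{for some }B\in[0,1].$$
In particular, $|n(t)-e^t|\le|1-e^t|\,n(-M)$ for all $t$ and $M$. This holds for every subsequential limit. Along the full sequence we conclude that
$$\big(|n_0(t)-e^t|-|1-e^t|\,n_0(-M)\big)_+\to0\quad\text{in probability}.\tag{18}$$

*Step 4: the constant term vanishes.* Let $M>1$. Given $(\omega,Y)$, the probability that one sample has score at most $-M$ and all others have score above $-1$ is
$$n_0(-M)\big(1-n_0(-1)/N\big)^{N-1}\ge n_0(-M)/e.$$
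On that event, $D_2-D_1\ge\theta(M-1)/\sqrt u$. Lemma 4 and Markov's inequality give
$$\mathbb E[n_0(-M);\,u\le2d^2]\le C/(M-1).$$
Letting $N\to\infty$ and then $M\to\infty$ in (18) proves the lemma. ∎

### 7.7 Proof of Theorem 1

By Lemma 7, the conditional law of the two smallest scores converges in probability to that of the first two points of a Poisson process with intensity $e^t\,dt$. These points are $\log E_1$ and $\log(E_1+E_2)$, with $E_1,E_2$ independent standard exponentials. Their difference is again standard exponential.

The lead $D_2-D_1$ equals the difference of the two scores times $2\theta/(D_1+D_2)$. By (9) and tightness of the scores, $(D_1+D_2)/2d\to1$ in probability. Since $\theta/d=a_b\sigma\delta$, Lemma 4 yields
$$\frac{Ng^*}{\delta}=\frac{\mathbb E(D_2-D_1)}\delta\to a_b\,\mathbb E\sigma.\tag{19}$$

Now let $Q_N$ be as in the theorem. Since $L_N^*\le C\rho$, its excess loss is $o(\delta)$. Lemmas 6 and 7, with (13) and monotonicity of the counts, give $n_{Q_N}(t)\to e^t$ in probability for every $t$.

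Let $f:H\to[0,1]$ be Lipschitz, and put $f_N=\inf\{f(x):|Y_N-x|\le2d\}$. Condition (1) implies that $J_N\to I$ strongly, so $f_N\to f(Y)$. By Lemma 1, for fixed $M$ and large $N$,
$$\begin{aligned}Ng^*\!\int f\,dQ_N&\ge N\!\int fg\,dQ_N\\&=\mathbb E\int_0^\infty\Big(N\!\int_{|Y_N-x|\le r}f\,dQ_N\Big)\,\mathbb P(D'>r\mid Y)\,dr\\&\ge\mathbb E\Big[f_N\int_{-M}^Mn_{Q_N}(t)\Big(1-\frac{n_Q(t)}N\Big)^{N-1}\frac{\theta\,dt}{\sqrt{u+2\theta t}};\ \tfrac12d^2\le u\le2d^2\Big].\end{aligned}$$
Divide by $\delta$, apply Fatou's lemma and (19), and let $M\to\infty$. Since $\int e^te^{-e^t}dt=1$, we obtain
$$\liminf_N\int f\,dQ_N\ge\frac{\mathbb E[\sigma f(Y)]}{\mathbb E\sigma}.$$
The same bound for $1-f$ gives the matching upper limit. This proves weak convergence to $P^\sigma$.

Finally, $u$ is a function of $Y$ and $u/d^2\to1$ in probability, so $\sigma$ is almost surely a function of $Y$. Hence $dP^\sigma/dP=\sigma/\mathbb E\sigma$, which equals 1 exactly when $\sigma$ is constant. ∎

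### 7.8 Proof of Corollary 1

Take $\omega=(\mu,A)$ and let $Vf(t)=\int_0^tf(s)\,ds$. Put $\Sigma=VV^*$, so that $b=2$. Then $\Sigma_\omega=V\mathcal MV^*$, where $\mathcal M$ is multiplication by $A_tA_t^\top$. The bounds on $A$ and $\dot\mu$ give (A1). Separability of the continuous matrix paths in the uniform norm gives (A3). The Poincaré inequality on each window gives $\|(I-J_N)V\|\le1/(\pi T_N)$, and hence (1).

For (A2), first let $\mathcal M$ be piecewise constant. Up to finite rank, $V\mathcal M^{1/2}$ is then a direct sum of scalar Volterra operators. An interval of length $\ell$ and a singular value $s$ of $A$ on it contribute the singular values $s\ell/(\pi(j-\frac12))$. The number of singular values above $z$ is therefore $\sigma/z+O(1)$, with $\sigma$ as in (3). This gives $\lambda_j\sim\sigma^2j^{-2}$.

A continuous $\mathcal M$ lies between $(1+\eta)^{-1}$ and $1+\eta$ times a piecewise constant one. The eigenvalues and the expression (3) are both monotone in $\mathcal M$, so letting $\eta\to0$ finishes the proof. ∎

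### 7.9 Proof of Proposition 1

With $J_N=I$ we have $L_{N-1}^*\le\mathbb ED'=L_N^*+g^*$. By (19), $L_{N-1}^*-L_N^*\le C\delta/N$. Put $N'=\lfloor(1-2\varepsilon)N\rfloor$. Summing this bound gives $L_{N'}^*\le L_N^*+C\varepsilon\delta$.

Let $Q_{N'}$ minimize $L_{N'}$, and take the model $(1-\varepsilon)Q_{N'}+\varepsilon Q^\circ$. By Theorem 1 it has the stated limit. By Hoeffding's inequality, at least $N'$ of its $N$ samples come from $Q_{N'}$, except with probability $e^{-2\varepsilon^2N}$. In the exceptional case at least one sample comes from $Q^\circ$, so the conditional loss is at most $\mathbb E|Y|+\int|x|\,dQ^\circ$.

The total loss is therefore at most $L_N^*+C\varepsilon\delta$ for large $N$. Lemma 5 gives $\delta\le CL_N^*/\log N$, which completes the proof. ∎
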